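# Many localized states in a chaotic spectrum: level statistics and a sharp Berry–Robnik criterion for a Gaussian matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantum system with mixed dynamics, a finite fraction of the states may be localized, and their couplings to the chaotic states may differ by many orders of magnitude. We study a GOE or GUE block of size $N$ joined by independent Gaussian couplings to $O(N)$ localized states. The widths of these states are small compared with the bandwidth and otherwise arbitrary. For independent localized energies with a bounded continuous density, we determine all limits of the bulk level statistics. They depend only on the symmetry class and on the distribution $\nu$ of the widths in units of the mean spacing. The Berry–Robnik law holds if and only if $\nu$ is concentrated at $0$ and $\infty$. If $\nu[0,g]\sim cg^\alpha$ with $0<\alpha<1/2$, the fraction of spacings below $s$ is asymptotic to $Cs^{1+2\alpha}\ln(1/s)$ as $s\to0$. In the unitary class, the two-level correlation function is obtained exactly for every $\nu$.

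## I. INTRODUCTION

Levels of chaotic states repel as in random matrix theory, whereas levels of states localized on regular classical structures are usually modeled as uncorrelated. For a system with both kinds of states, Berry and Robnik proposed that the spectrum is an independent superposition of the two sequences [1].

The two families are, however, coupled by tunneling [2,3]. Weak coupling opens avoided crossings, and computed spectra show level repulsion with a fractional exponent, often fitted by the Brody distribution [4]. Stronger coupling dissolves a localized state among its neighbors, an effect called flooding [5]. Since tunneling rates vary widely from state to state, both effects occur in one spectrum.

Tekur, Kumar and Santhanam asked how localized levels are correlated with generic ones, and which measure of this correlation survives the semiclassical limit [6]. They solved a $3\times3$ model with one localized state. The overlaps of one state with a large chaotic background were studied in Ref. [7]. For many localized states, the available spacing distributions treat the couplings by two-level perturbation theory [8,9], and flooding is included by transferring states above a chosen threshold to the chaotic sequence [10].

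Exact or rigorous results are known for related models. The two-level function has been computed for the unitary Rosenzweig–Porter model, in which all states share one coupling [11]. Wigner–Dyson statistics have been proved under a sufficiently strong Gaussian perturbation of the whole matrix [12], and a mixing transition has been proved for a fixed number of coupled Wigner blocks [13]. To our knowledge, the limiting spectrum of a chaotic block coupled to extensively many states of unequal widths has not been determined.

This paper determines it for weak Gaussian couplings, with and without time-reversal symmetry. The widths may be smaller than, comparable to, or larger than the level spacing, and no separation between these regimes is assumed. The proof reduces the model to the Lorentzian ensemble [14], whose connection with the sine process and with resolvents at real energy goes back to Refs. [14,15]. The main outside inputs are the loop-equation theorem of Bourgade and Huang [16] and two lemmas of Graf and Vaghi, which extend work of Minami [17].

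## II. RANDOM MATRIX MODEL

Let $W$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with density proportional to $\exp(-\frac{\beta N}{4}\operatorname{tr}W^2)$. Let $\xi_1,\dots,\xi_M$, with $M=O(N)$, be independent real or complex standard Gaussian vectors divided by $\sqrt N$, independent of $W$. The Hamiltonian is

$$
H=\begin{pmatrix}W&V\\V^*&\operatorname{diag}(\epsilon_1,\dots,\epsilon_M)\end{pmatrix},\qquad V=(\kappa_1\xi_1,\dots,\kappa_M\xi_M). \tag{1}
$$

The energies $\epsilon_a$ and couplings $\kappa_a>0$ may depend on $N$. This block form is the one used for mixed systems in Refs. [2,5]. The matrix of Ref. [6] has this form with $N=2$ and $M=1$.

Fix $E\in(-2,2)$, and put $m=(-E+i\sqrt{4-E^2})/2$ and $\rho_c=\operatorname{Im}m/\pi$. For a constant $\rho>0$, an eigenvalue $\lambda_j$ is unfolded as $x_j=N\rho(\lambda_j-E)$. To the localized state $a$ we assign the *resonance*

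$$
\omega_a=N\rho(\epsilon_a-E-\kappa_a^2\bar m),\qquad g_a=\operatorname{Im}\omega_a=\pi N\rho\rho_c\kappa_a^2 .
$$

Thus $g_a$ is the unfolded golden-rule half-width. To each of the $N$ chaotic basis states we assign the resonance $N\rho m$. Let $\mathcal Z_N$ be the list of all $N+M$ resonances.

Let $\mathcal Z$ be a locally finite multiset in the closed upper half-plane with $0\notin\mathcal Z$, and let $\tau\ge0$. We write $\mathcal Z_n\to(\mathcal Z,\tau)$ if the finite lists $\mathcal Z_n$ converge vaguely to $\mathcal Z$ and

$$
\sum_{\omega\in\mathcal Z_n}\frac{\operatorname{Im}\omega}{|\omega|^2}\longrightarrow\pi\tau+\sum_{\omega\in\mathcal Z}\frac{\operatorname{Im}\omega}{|\omega|^2}<\infty . \tag{2}
$$

The number $\tau$ is the level density supplied by the resonances that escape to infinity.

We also need a reference model. Put $\mathcal C(X)=(X-i)(X+i)^{-1}$. A random Hermitian matrix $X$ is *Lorentzian* if $\mathcal C(X)$ belongs to the circular ensemble of index $\beta$. Its law is invariant under $X\to-X$ and under orthogonal or unitary conjugation, and its principal submatrices are again Lorentzian [14]. For a finite list $\mathcal Z'=(e_a+ig_a)_a$, define

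$$
L(\mathcal Z')=\operatorname{diag}(e_a)+\operatorname{diag}(\sqrt{g_a})\,X\,\operatorname{diag}(\sqrt{g_a}). \tag{3}
$$

Convergence of point processes and random measures is always in law, for the vague topology. We write $\mathrm{Sine}_\beta$ for the GOE or GUE bulk process.

## III. DISTRIBUTION OF LEVELS

The results are stated in this section and proved in the appendices.

### A. The limiting spectrum

**Theorem 1.** *Let the energies $\epsilon_a\ne E$ be deterministic. Suppose that $\mathcal Z_N\to(\mathcal Z,\tau)$ and that*

$$
\#\{a:\kappa_a^2>t|\epsilon_a-E|\}=o(N)\quad\text{for every }t>0. \tag{4}
$$

*Then the unfolded spectrum of $H$ converges to a point process $\Lambda_\beta(\mathcal Z,\tau)$ whose law depends only on $\beta$, $\mathcal Z$ and $\tau$. The spectra of $L(\mathcal Z'_n)$ have the same limit whenever $\mathcal Z_n'\to(\mathcal Z,\tau)$.*

*For any fixed number of states $a$ with convergent resonances, the overlap measures $\sum_j|\psi_j(a)|^2\delta_{x_j}$ of the normalized eigenvectors converge jointly with the spectrum, with the same limit in both models.*

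The proof uses the matrix $(H-E)^{-1}$. After a diagonal normalization, each of its finite principal submatrices is asymptotically Lorentzian. In the expansion of its characteristic polynomial, the distant and broad resonances then enter only through $\tau$.

We now let the localized levels be uncorrelated.

**Theorem 2.** *Let the $\epsilon_a$ be independent of each other and of $W$ and the $\xi_a$, with a common bounded density $f$ that is continuous at $E$. Suppose that $M/N\to\mu<\infty$ and $\max_a\kappa_a\to0$. Take $\rho=\rho_c+\mu f(E)$, and suppose that*

$$
\frac1\rho\Big(\rho_c\,\delta_\infty+\frac{f(E)}N\sum_{a=1}^M\delta_{g_a}\Big)\longrightarrow\nu\quad\text{weakly on }[0,\infty]. \tag{5}
$$

*Then the unfolded spectrum converges to $\Lambda_\beta(\nu):=\Lambda_\beta(\mathcal Z,\nu\{\infty\})$, where $\mathcal Z$ is a Poisson process of points $e+ig$ with intensity $de\,\nu(dg)$ on $\mathbb R\times[0,\infty)$. This limit is simple and stationary, with density one. The joint law of any fixed number of spacings and spacing ratios around $E$ converges as well.*

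Since $[0,\infty]$ is compact, Eq. (5) always holds along a subsequence. Theorem 2 therefore describes all possible limits under its other hypotheses. The next three theorems hold for every probability measure $\nu$ on $[0,\infty]$.

### B. The Berry–Robnik law

A *Berry–Robnik process* with regular fraction $\varrho\in[0,1]$ is the independent superposition of a Poisson process of density $\varrho$ and a $\mathrm{Sine}_\beta$ process of density $1-\varrho$.

**Theorem 3.** *For $\beta=1,2$, the process $\Lambda_\beta(\nu)$ is a Berry–Robnik process if and only if $\nu((0,\infty))=0$. In that case $\varrho=\nu\{0\}$.*

States with $g_a\to\infty$ thus join the chaotic sequence, however slowly their widths diverge. If a positive fraction of the widths is comparable to the spacing, no choice of $\varrho$ gives the correct statistics.

### C. Small spacings

Let $I(s)$ be the mean number, per unit length, of nearest-neighbor spacings of $\Lambda_\beta(\nu)$ that do not exceed $s$. This is the cumulative spacing distribution.

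**Theorem 4.** *Let $\beta=1,2$, and suppose that $\nu[0,g]\sim cg^\alpha$ as $g\to0$, with $c>0$ and $0<\alpha<1/2$. Then, as $s\to0$,*

$$
I(s)\sim C\,s^{1+2\alpha}\ln\frac1s,\qquad C=2^{1-2\alpha}\alpha c^2\;\mathbb E|Y_{12}|^{-2\alpha}\int_0^1(1-u^2)^\alpha du, \tag{6}
$$

*where $Y$ is a $2\times2$ Lorentzian matrix.*

The repulsion exponent $2\alpha$ takes every value in $(0,1)$. That broadly distributed couplings produce a fractional power was argued perturbatively in Ref. [9]. The logarithm comes from pairs of narrow localized states that interact through the chaotic states. Because of it, the spacing law in Theorem 4 is not a Brody distribution.

### D. Two-level correlations for $\beta=2$

Let $R_2(dx)$ be the two-level correlation measure of $\Lambda_\beta(\nu)$. Put

$$
\Pi_y(x)=\frac{y}{\pi(x^2+y^2)},\qquad T(y)=\int\Pi_{2y}(x)\,R_2(dx).
$$

The function $T$ continues analytically to $\operatorname{Re}y>0$, and $R_2(x)=\operatorname{Re}T(0^+-ix/2)$ in the sense of distributions.

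**Theorem 5.** *For $\beta=2$ and $y>0$,*

$$
T(y)=1-\frac1{2\pi y}+\int\frac{\nu(dg)}{2\pi(y+g)}+\frac{\Psi''(y)}{8\pi^2}, \tag{7}
$$

*where*

$$
\Psi(y)=\int_0^\infty\!ds\int_0^1\!dt\,\frac{e^{-(s+t)F(y,s)}-\mathbf 1_{s\le1}}{(s+t)^2},\qquad
F(y,s)=4\pi y\int\frac{g\,\nu(dg)}{\sqrt{(y+g)^2+4gys}} .
$$

*At $g=\infty$ the integrands are defined by their limits.*

For $\nu=\delta_0$ this gives the Poisson value $T=1$. For $\nu=\delta_\infty$ the last term is $2\int_0^\infty\min(u,1)e^{-4\pi yu}du$, which contains the GUE form factor.

## IV. APPLICATIONS TO MIXED SYSTEMS

### A. Scars and bouncing-ball modes

When $M=o(N)$, Theorem 2 gives $\nu=\delta_\infty$, and the spectrum near a fixed energy is $\mathrm{Sine}_\beta$. This is the masking of localized states pointed out in Ref. [6].

Theorem 1 allows the window to be placed at a localized level instead. If $\mathcal Z=\{\omega\}$, the neighboring levels and their overlaps with that state depend only on $\omega$ and $\tau$. The coupling parameter that survives the limit is therefore $g\propto N\kappa^2$. If $g\to0$, Eq. (3) shows that the state becomes an eigenstate and its level decouples from the rest.

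### B. Regular islands

In Theorem 2, let $\kappa_a^2=N^{-u_a}$ with $u_a\ge u_0>0$. Suppose that the $u_a$ have a limiting distribution on $[u_0,\infty]$ with no atom at $1$. Theorem 3 then gives the Berry–Robnik law with

$$
\varrho=\frac{\mu f(E)}{\rho_c+\mu f(E)}\;\mathbb P(u>1).
$$

Couplings that decay faster than every power of $N$ give the full regular fraction of Ref. [1]. Slower decay can reduce this fraction, which is the flooding-corrected law proposed in Ref. [10].

## V. CONCLUSION

In the weakly coupled model (1) with independent localized energies, the influence of the localized states on the bulk spectrum is described by one measure, the distribution of their unfolded widths. Its mass at infinity is the chaotic and flooded fraction, and its mass at zero is an independent Poisson component. Any mass in between violates the Berry–Robnik law.

These results concern the Gaussian matrix model. That a given billiard or atom is described by it remains a physical assumption. The limit theorems and the repulsion law hold in both symmetry classes, while the closed formula for $R_2$ has been obtained only for $\beta=2$.

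## Appendix A: Deformed Gaussian matrices

### 1. Two elementary facts

Call $\phi(K)=(aK+b)(cK+d)^{-1}$ a *diagonal Möbius map* if $a,b,c,d$ are real diagonal matrices with $ad-bc=1$. These maps form a group. If $\phi(i)=i$, then $a=d$ and $b=-c$, and direct substitution gives

$$
\mathcal C(\phi(K))=u\,\mathcal C(K)\,u,\qquad u=a-ic\ \text{ unitary}. \tag{A1}
$$

Such a map preserves both the Lorentzian law and the norm $\|\mathcal C(K)\|$.

A Herglotz function is an analytic function on the upper half-plane with nonnegative imaginary part. A scalar one satisfies $|f'(w)|\le\operatorname{Im}f(w)/\operatorname{Im}w$. Hence $|f(iy)|$ and $\operatorname{Im}f(iy)$ change by at most a factor $2$ when $y$ is halved, and $|f(w)|\le C|f(i)|$ on compact sets. Applying the same inequality to quadratic forms gives, for matrix Herglotz functions,

$$
\|f(i)\|\le2y\,\|f(iy)\|,\qquad y\ge1. \tag{A2}
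$$

### 2. Estimates on the scale of the spacing

Fix a sequence $\delta_N\to0$. Let $B$ be a deterministic matrix in the symmetry class of $W$ with

$$
N^{-1}\operatorname{tr}\min(1,|B|)\le\delta_N. \tag{A3}
$$

No bound on $\|B\|$ is assumed. Let $\Xi$ be an $N\times k$ matrix independent of $W$, with $k$ fixed. Some of its columns form a Haar-distributed orthonormal frame, and the others are independent copies of $\xi_1$. Define

$$
G(w)=(W+B-E-w/N)^{-1},\qquad m_N=N^{-1}\operatorname{tr}G,\qquad K=\Xi^*G\,\Xi .
$$

Let $m_y$ be the root in the upper half-plane of $m_y^2+zm_y+1=0$, where $z=E+iy/N$.

**Lemma 1.** *For all $\delta,p>0$, all large $N$ and $1\le y\le N$,*

$$
\mathbb P(|m_N(iy)-m_y|>\delta)+\mathbb P(\|K(iy)-m_y\|>\delta)\le C_{\delta,p}\,y^{-p}. \tag{A4}
$$

*Locally uniformly in $w\notin\mathbb R$, all absolute moments of $m_N(w)$ are bounded, and all absolute moments of $N^{-1}\operatorname{tr}BG(w)$ tend to zero.*

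*Proof.* We use a bootstrap in the scale, in the manner of Ref. [18]. By invariance, take $B=\operatorname{diag}(B_j)$. Let $G^{(j)}$ be the resolvent with row and column $j$ removed, and let $v_j$ be the removed column without its diagonal entry. Then

$$
G_{jj}^{-1}=B_j-z-h_j,\qquad h_j=v_j^*G^{(j)}v_j-W_{jj}.
$$

Moreover, $m^{(j)}=N^{-1}\operatorname{tr}G^{(j)}$ differs from $m_N$ by at most $1/y$.

Choose $c_0>0$ such that $\operatorname{Im}m_y\ge4c_0$ for $0\le y\le N$. We may assume that $\delta\le2c_0$ and that $y$ exceeds a large constant. Put $u=z+m_N(iy)$ and

$$
\Omega_y=\{|m_N(iy)|\le4,\ \operatorname{Im}u\ge c_0\}.
$$

This event always holds for $y>N/2$. For smaller $y$, it follows from $|m_N(2iy)-m_{2y}|\le\delta$.

On $\Omega_y$ we have $|m^{(j)}|\le5$ and $\operatorname{Im}(z+m^{(j)})\ge c_0/2$. Condition on a minor with these two properties. The moment bound for Gaussian quadratic forms gives $\|h_j-m^{(j)}\|_{L^p}\le Cy^{-1/2}$. Also,

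$$
\operatorname{Im}(z+h_j)=y/N+\sum_l\lambda_l|\zeta_l|^2,\qquad0\le\lambda_l\le1/y,
$$

with independent standard Gaussians $\zeta_l$. Either $y/N\ge c_0/4$ or $\sum_l\lambda_l\ge c_0/4$. In the second case, concavity of the logarithm bounds the Laplace transform of the sum by $(1+2t/\beta y)^{-\beta yc_0/8}$. In both cases $|G_{jj}|\le1/\operatorname{Im}(z+h_j)$ has bounded $p$th moment for $y\ge y_0(p)$. Therefore

$$
\big\|\mathbf 1_{\Omega_y}\big(G_{jj}-(B_j-u)^{-1}\big)\big\|_{L^p}\le Cy^{-1/2}.
$$

On $\Omega_y$ we also have $|(B_j-u)^{-1}+u^{-1}|\le C\min(1,|B_j|)$. Average over $j$, and use Eq. (A3) and the identity $um_N+1=(m_N-m_y)(u+m_y)$. This shows that, on $\Omega_y$, $|m_N-m_y|$ is at most $C\delta_N$ plus a term of $L^p$ norm $Cy^{-1/2}$. Since $p$ is arbitrary,

$$
\mathbb P(\Omega_y,\ |m_N(iy)-m_y|>\delta)\le Cy^{-p}.
$$

Summing over the scales $y,2y,4y,\dots\le N$ proves Eq. (A4) for $m_N$. The bound for Gaussian quadratic forms extends it to $h_j$ and $K$. For the Haar frame, write it as $\Xi_1(\Xi_1^*\Xi_1)^{-1/2}$ with Gaussian $\Xi_1$, and use that $\Xi_1^*\Xi_1$ is close to $1$ outside an exponentially small event.

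Equation (A2) now gives $\mathbb P(|G_{jj}(i)|+|h_j(i)|>Cy)\le Cy^{-p}$ for $y\le N$. We also have the crude bounds $|G_{jj}(i)|\le N$ and $\|h_j(i)\|_{L^p}\le CN$. Together these bound all moments of $G_{jj}(w)$ and $h_j(w)$. Finally, the identity $B_jG_{jj}=1+(E+w/N+h_j)G_{jj}$ shows that $\|B_jG_{jj}(w)\|_{L^p}\le C\min(1,|B_j|)$. Averaging over $j$ completes the proof. ∎

### 3. The resolvent at real energy

We use Theorem 1.9 of Ref. [16] in the following form. Let $s_N$ be random Herglotz functions with finite moments, whose representing measures are point configurations. Extend them by $s_N(\bar w)=\overline{s_N(w)}$. Suppose that for every $k\ge1$, locally uniformly in $w_1,\dots,w_k\notin\mathbb R$,

$$
\begin{aligned}
&\mathbb E\Big[\Big(\tfrac{2-\beta}{\beta}s_N'(w_1)+s_N(w_1)^2+1\Big)\prod_{j\ge2}s_N(w_j)\Big]\\
&\quad+\frac2\beta\sum_{j\ge2}\mathbb E\Big[\partial_{w_j}\frac{s_N(w_1)-s_N(w_j)}{w_1-w_j}\prod_{l\ne1,j}s_N(w_l)\Big]\longrightarrow0 .
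\end{aligned}\tag{A5}
$$

Then the configurations converge to $\mathrm{Sine}_\beta$ with density $1/\pi$.

**Lemma 2.** *The spectrum of $\tilde H=N(\operatorname{Im}m)(W+B-E)$ converges to $\mathrm{Sine}_\beta$ with density $1/\pi$. If $\hat K=(K-\operatorname{Re}m)/\operatorname{Im}m$, then $\hat K(0)$ converges in law to a Lorentzian matrix.*

*Proof.* Put $s_N(w)=\operatorname{tr}(\tilde H-w)^{-1}-\operatorname{Re}m/\operatorname{Im}m$, so that

$$
m_N(w/\operatorname{Im}m)=\operatorname{Re}m+(\operatorname{Im}m)\,s_N(w).
$$

At corresponding arguments, $1+Em_N+m_N^2=(\operatorname{Im}m)^2(1+s_N^2)$. Take the identity

$$
N^{-1}\operatorname{tr}WG=1+(E+w/N)m_N-N^{-1}\operatorname{tr}BG
$$

at $w=w_1/\operatorname{Im}m$, multiply it by $\prod_{j\ge2}s_N(w_j)$, and integrate by parts in $W$. The left side of Eq. (A5) is found to equal

$$
(\operatorname{Im}m)^{-2}\,\mathbb E\Big[N^{-1}(\operatorname{tr}BG-w\,m_N)\prod_{j\ge2}s_N(w_j)\Big].
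$$

This tends to zero by Lemma 1, which proves the first claim.

The functions $s_N$ are tight. Any subsequential limit $s$ has $\mathrm{Sine}_\beta$ as its representing measure, and Eq. (A4) gives $s(iy)\to i$ in probability as $y\to\infty$. Two Herglotz functions with the same measure differ by a real affine function. These two properties therefore determine the law of $s$. Almost surely $0$ is not a pole, so the convergence extends to a neighborhood of $0$.

For the second claim we may take all columns of $\Xi$ Gaussian, since $\Xi_1^*\Xi_1\to1$. If $Q$ is a test matrix with eigenvalues $t_l$, integration over $\Xi$ gives

$$
\mathbb E\,e^{i\operatorname{tr}Q\hat K(0)}=\mathbb E\exp\Big(\frac\beta2\sum_l\int_0^{2it_l/\beta}s_N(w)\,dw\Big).
$$

The exponential has modulus at most one. The expectation thus converges to a value determined by the law of $s$.

To identify this value, repeat the argument with $NX$ in place of $\tilde H$, where $X$ is Lorentzian of size $N$, and with $s_N(w)=\operatorname{tr}(NX-w)^{-1}$. The spectrum of $NX$ tends to the same sine process [19]. Put $\eta=y/N$ and $r=(1-\eta)/(1+\eta)$, and let $U=-\mathcal C(X)^{-1}$, which is a circular matrix. Then

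$$
s_N(iy)=\frac{i}{1+\eta}\Big(1+\frac{1+r}{N}\sum_{j\ge1}r^{j-1}\operatorname{tr}U^j\Big).
$$

The traces are centered and orthogonal, and $\mathbb E|\operatorname{tr}U^j|^2\le2j$ [19]. The variance is therefore $O(y^{-2})$, so the limit $s$ is the same as before. The corresponding $k\times k$ matrix is $\Xi^*X^{-1}\Xi$. Its limit is Lorentzian, because $X^{-1}$ and its principal submatrices are Lorentzian and $\Xi^*\Xi\to1$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### 1. A convergence criterion

Call a sequence of random Hermitian matrices $X=X^{(n)}$ *asymptotically Lorentzian* if it has two properties.

- **(L1)** For each $k$, its $k\times k$ principal submatrices converge in law to a Lorentzian matrix, uniformly in the choice of indices.
- **(L2)** For each $\delta>0$ there are events $\mathcal G$ such that, for large $n$, $\mathbb P(\mathcal G)\ge1-\delta$ and $\max_{a,b}\mathbb E|X_{ab}|^4\mathbf 1_{\mathcal G}\le C_\delta$.

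**Lemma 3.** *Let $\mathcal Z_n\to(\mathcal Z,\tau)$. Write $1/\bar\omega_a=p_a+iq_a$, and let $p,q$ be the corresponding diagonal matrices. Let $R=p+q^{1/2}Xq^{1/2}$, with $X$ asymptotically Lorentzian. Then the zeros of $\det(1-zR)$ converge to a process that depends only on $\beta,\mathcal Z,\tau$. The convergence is joint with the overlap measures of finitely many indices with convergent resonances.*

*Proof.* Fix $r>0$ such that $r|\operatorname{Re}(1/\omega)|\ne1$ for all $\omega\in\mathcal Z$. We have

$$
\det(1-zR)=\Phi(z)\prod_a(1-p_az),\qquad\Phi(z)=\det(1-Xb(z)),
$$

where $b$ is diagonal with $b_a(z)=q_az/(1-p_az)$. On a thin annulus around $|z|=r$, and for large $n$, $|b_a(z)|\le Cq_a$.

By Eq. (2), the measures $\sum_aq_a\delta_{(p_a,q_a)}$ converge weakly. The limit is the corresponding sum over $\mathcal Z$ plus $\pi\tau\delta_{(0,0)}$. Hence every power sum

$$
\sum_ab_a(z_1)\cdots b_a(z_k) \tag{B1}
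$$

has a limit determined by $(\mathcal Z,\tau)$.

Truncate the entries by setting $X^\ell_{ab}=X_{ab}\min(1,\ell/|X_{ab}|)$. The corresponding determinant is

$$
\Phi^\ell(z)=\sum_S(-1)^{|S|}\det X^\ell_{SS}\prod_{a\in S}b_a(z).
$$

By Hadamard's inequality, the terms with $|S|=k$ contribute at most $(C\ell)^kk^{k/2}/k!$. So $\Phi^\ell$ is uniformly bounded and the series converges uniformly.

Expand a moment $\mathbb E\prod_j\Phi^\ell(z_j)$, and group the terms by the pattern of coincidences among the indices. For each pattern, the expectation is that of a fixed bounded continuous function of a principal submatrix. By (L1) it converges, uniformly in the indices, to a constant. The remaining sum over distinct indices is a polynomial in the power sums (B1). Since $\overline{\Phi^\ell(z)}=\Phi^\ell(\bar z)$, all joint moments converge. By Montel's theorem, $\Phi^\ell$ converges in law, uniformly on $|z|=r$.

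To remove the truncation, write $\Phi=\det(1-A)$ with $A=z(1-zp)^{-1}q^{1/2}Xq^{1/2}$. On $\mathcal G$, the trace and the Hilbert–Schmidt norm of $A$ are bounded in $L^2$, uniformly on the annulus. Those of $A-A^\ell$ are $O(1/\ell)$ in the same sense. Now $\det(1-A)=e^{-\operatorname{tr}A}\det_2(1-A)$, and $\det_2$ is Lipschitz on Hilbert–Schmidt balls with a constant independent of the dimension [20]. Thus $\Phi^\ell$ approximates $\Phi$ in probability, uniformly for large $n$, and $\Phi$ converges in law on the circle.

The function $\Phi(z)\prod_{|p_a|>1/r}(1-p_az)$ is analytic in $|z|\le r$, equals $1$ at the origin, and has the same zeros there as $\det(1-zR)$. The product has boundedly many factors and converges. The maximum principle and Hurwitz's theorem now give convergence of the zeros in $|z|<r$, and $r$ can be taken arbitrarily large.

The same argument applies jointly to $R$ and to the matrices $R^{(a)}$ with a selected row and column removed. Their determinants satisfy

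$$
\frac{\det(1-zR^{(a)})}{\det(1-zR)}=[(1-zR)^{-1}]_{aa}.
$$

The residue at a zero $x_j$ is $-x_j$ times the mass of the overlap measure at $x_j$. Contour integration gives the last claim. ∎

### 2. The reference model

Lorentzian matrices satisfy (L1) exactly. For (L2), let $n$ be the dimension and take

$$
\mathcal G=\{|\operatorname{tr}X|\le\ell n,\ \operatorname{tr}X^2\le\ell^2n^2\}.
$$

Averaging over the overall phase of $\mathcal C(X)$ shows that $n^{-1}\operatorname{tr}X$ and a randomly chosen eigenvalue are both standard Cauchy variables. Truncating the eigenvalues at $\ell n$ and applying Markov's inequality gives $\mathbb P(\mathcal G^c)\le C/\ell$.

Given the spectrum, the eigenvectors of $X$ are Haar distributed. For a uniform unit vector $\psi$ and a traceless Hermitian matrix $A$, writing $\psi$ as a normalized Gaussian vector gives $\mathbb E|\psi^*A\psi|^4\le C(\operatorname{tr}A^2)^2/n^4$. Polarization then yields (L2).

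By Eq. (A1), $L(\mathcal Z_n')^{-1}$ has the law of $p+q^{1/2}Xq^{1/2}$ with $X$ Lorentzian. Indices with $g_a=0$ simply decouple. Lemma 3 therefore applies, and its limit defines $\Lambda_\beta(\mathcal Z,\tau)$. An admissible sequence always exists:

$$
\mathcal Z'_n=\{\omega\in\mathcal Z:|\omega|\le n\}\ \cup\ \{n\text{ copies of }in/\pi\tau\}. \tag{B2}
$$

The copies are omitted if $\tau=0$.

### 3. Proof of Theorem 1

With $p,q$ formed from $\mathcal Z_N$, define the matrix Herglotz function $X(w)$ by

$$
\frac1{N\rho}\Big[H-E-\begin{pmatrix}w/N&0\\0&0\end{pmatrix}\Big]^{-1}=p+q^{1/2}X(w)q^{1/2}. \tag{B3}
$$

By Lemma 3, it suffices to show that $X(0)$ is asymptotically Lorentzian.

Let $S$ be a set of $k$ indices, and put

$$
B_S=-\sum_{a\notin S}\frac{\kappa_a^2}{\epsilon_a-E}\,\xi_a\xi_a^*,
$$

where the sum is over localized states. Outside an event of probability $e^{-cN}$, the matrix with columns $\xi_a$, $a\notin S$, has bounded norm. By Eq. (4), $B_S$ is then the sum of a matrix of rank $o(N)$ and one of norm $O(t)$, for every $t>0$. So it satisfies Eq. (A3), with $\delta_N$ independent of $S$.

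Let the columns of $\Xi$ be the coordinate vectors for the chaotic indices in $S$ and the vectors $\xi_a$ for the localized ones. Form $K(w)$ with $B=B_S$. By rotation invariance, the coordinate vectors can be replaced by an independent Haar frame without changing the law of $K$. Lemmas 1 and 2 thus apply conditionally on $B_S$.

Let $\psi$ be mapped by the bracket in Eq. (B3) to a vector $\chi$ supported in $S$. Put $u_j=\chi_j$ for chaotic $j\in S$, and $u_a=-\kappa_a\psi_a$ for localized $a\in S$. Eliminating the localized components outside $S$ shows that the chaotic part of $\psi$ is $G(w)\Xi u$. With $v=Ku$, it follows that

$$
(\psi_j,\chi_j)=(v_j,u_j),\qquad(\psi_a,\chi_a)=\Big(-\frac{u_a}{\kappa_a},\ \kappa_av_a-\frac{\epsilon_a-E}{\kappa_a}u_a\Big).
$$

Each of these real linear maps of $(v,u)$ has determinant one. Hence the $S$ block of Eq. (B3) is a diagonal Möbius image of $K(w)$. The map sends $K=m$ to $(p+iq)_{SS}$. Therefore

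$$
X(w)_{SS}=\phi(\hat K(w)),\qquad\phi(i)=i .
$$

Equation (A1) and Lemma 2 give (L1). The convergence is uniform because Lemma 2 holds along every sequence of sets $S$.

Next let $|S|\le2$. If $\|K(iy)-m_y\|$ is small, then $\|\mathcal C(\hat K(iy))\|\le1-c$, and Eq. (A1) gives $\|X(iy)_{SS}\|\le C$. By Eqs. (A2) and (A4),

$$
\mathbb P(\|X(i)_{SS}\|>Cy)\le Cy^{-5},\qquad1\le y\le N. \tag{B4}
$$

The poles of $X(w)$ are eigenvalues of $N(W+B_\emptyset-E)$. Let $\mathcal G$ be the event that none lies in $(-\eta,\eta)$ and that $\|X(i)_{SS}\|\le CN$ for all $|S|\le2$. By Lemma 2 and a union bound, its probability is close to one for small $\eta$ and large $N$.

For $|x|\ge\eta$ we have $|x^{-1}-(x-i)^{-1}|\le2\eta^{-1}\operatorname{Im}(x-i)^{-1}$. The partial fraction expansion of $X(w)$ therefore gives $\|X(0)_{SS}\|\le C\eta^{-1}\|X(i)_{SS}\|$ on $\mathcal G$. Together with Eq. (B4), this proves (L2). ∎

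### 4. Proof of Theorem 2

Taking $t=\max_a\kappa_a$ and using that $f$ is bounded shows that Eq. (4) holds in probability. The variable $\operatorname{Re}\omega_a$ has density

$$
(N\rho)^{-1}f\big(E+\kappa_a^2\operatorname{Re}m+e/N\rho\big).
$$

The resonances are independent, and each lies in a given compact set with probability $O(1/N)$. Hence $\mathcal Z_N$ converges to the stated Poisson process.

Let $\Sigma_r=\sum_{|\omega_a|>r}q_a$, including the chaotic indices. Since $g_a=o(N)$ uniformly over the localized states, and $f$ is bounded and continuous at $E$,

$$
\mathbb E\Sigma_r\longrightarrow\int2\arcsin\min(1,g/r)\,\nu(dg).
$$

Each term of $\Sigma_r$ is at most $1/r$, so $\operatorname{Var}\Sigma_r\le\mathbb E\Sigma_r/r$. Thus $\Sigma_r\to\pi\nu\{\infty\}$ in probability, as $N\to\infty$ and then $r\to\infty$.

It follows that Eq. (2) holds in law, jointly with the convergence of $\mathcal Z_N$, with $\tau=\nu\{\infty\}$. By the Skorokhod representation we may apply Theorem 1 conditionally on the energies. The remaining properties of the limit are proved in Appendix C 1. ∎

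## Appendix C: Correlations of the limiting process

### 1. Finite approximations

Let $\gamma_1,\dots,\gamma_n$ be independent with law $\nu$, and let $g_a$ be the point of $[n^{-1},n^{1/4}]$ nearest to $\gamma_a$. Let the $e_a$ be independent and uniform on $[-n/2,n/2]$. Denote by $L_n$ the matrix (3) with $\omega_a=e_a+ig_a$. The calculation of Appendix B 4 shows that the spectrum of $L_n-x$ converges to $\Lambda_\beta(\nu)$ for each fixed $x$. In particular, the limit is stationary.

We use Lemmas 1 and 2 of Graf and Vaghi [17]. For a $k\times k$ matrix $A$ with $\operatorname{Im}A>0$,

$$
J(A):=\pi^{-k}\int_{\mathbb R^k}\det\operatorname{Im}\big(\operatorname{diag}(e)-A\big)^{-1}de\le1 .
$$

For $k=2$, with $D=\det\operatorname{Im}A$,

$$
J(A)=\frac{D}{\sqrt{D^2+\frac12D(|A_{12}|^2+|A_{21}|^2)+\frac1{16}(|A_{12}|^2-|A_{21}|^2)^2}} . \tag{C1}
$$

Let $z=x+iy$. By the Schur complement formula, each $k\times k$ principal minor of $\operatorname{Im}(L_n-z)^{-1}$ has mean at most $(\pi/n)^k$. Summing the minors gives

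$$
\mathbb E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_l\Pi_y(x_{j_l}-x)\le1. \tag{C2}
$$

An interval of length $s$ therefore contains on average at most $(\pi s)^k$ ordered $k$-tuples of levels. The limit is thus simple. It also follows that all moments of $\mathcal N_n(z)=\sum_j\Pi_y(x_j-x)$ converge, locally boundedly, to those of the corresponding sum $\mathcal N(z)$ over $\Lambda_\beta(\nu)$.

Put $U=\mathcal C(-X)$ and $\Theta(z)=\operatorname{diag}\frac{\omega_a-z}{\bar\omega_a-z}$. Then

$$
\det(1-U)\det(L_n-z)=\det(1-U\Theta(z))\prod_a(\bar\omega_a-z).
$$

With $\mathcal L(z)=\sum_{k\ge1}k^{-1}\operatorname{tr}(U\Theta(z))^k$, logarithmic differentiation gives

$$
\mathcal N_n(z)=\sum_a\Pi_{y+g_a}(e_a-x)+\pi^{-1}\operatorname{Im}\mathcal L'(z).
$$

By phase invariance, $\mathcal L'$ and $(\mathcal L')^2$ have mean zero over $U$. Hence $\mathbb E\mathcal N=1$, and the limit has density one. Using $|\mathcal L'|^2=\frac14\Delta|\mathcal L|^2$, we also obtain

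$$
T(y)-1+\frac1{2\pi y}=\operatorname{Var}\mathcal N(z)=\int\frac{\nu(dg)}{2\pi(y+g)}+\lim_{n\to\infty}\frac{\Delta\,\mathbb E|\mathcal L(z)|^2}{8\pi^2}. \tag{C3}
$$

The last term is nonnegative.

By Eq. (C2), $T\le1$, so $\mathcal N(iy)\to1$ in probability as $y\to\infty$. The limit process is therefore almost surely nonempty and, being stationary, unbounded in both directions. Spacings and their ratios are thus almost surely continuous functions of the configuration. This completes the proof of Theorem 2.

### 2. Two close levels

Take $z=iy$ and $S=\{1,2\}$, and let the subscript $c$ denote the other indices. With $Z=\operatorname{diag}((e_a-iy)/g_a)_{a\ge3}$, put

$$
K=-X_{SS}+X_{Sc}(X_{cc}+Z)^{-1}X_{cS}.
$$

This matrix has $\operatorname{Im}K\ge0$ and is independent of $\omega_1,\omega_2$. Write $\langle Y\rangle=(1+\|Y\|^2)^{1/2}$.

**Lemma 4.** *The laws of $K$ are tight. One can realize $K$ together with a $2\times2$ Lorentzian matrix $Y$ and a variable $\sigma\ge0$ independent of $Y$, such that $\mathbb E\sigma\le2\pi y$ and*

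$$
\|K-Y\|\le\sigma\langle Y\rangle^2\quad\text{whenever }\sigma\langle Y\rangle\le1 .
$$

*Proof.* If $\chi=-X\psi$ and $\chi_c=Z\psi_c$, then $\chi_S=K\psi_S$. In terms of $\chi\pm i\psi$, the first two relations read $\chi-i\psi=U(\chi+i\psi)$ and $(\chi+i\psi)_c=\Theta_c(\chi-i\psi)_c$. Hence

$$
\mathcal S:=\mathcal C(K)=U_{SS}+U_{Sc}\Theta_c(1-U_{cc}\Theta_c)^{-1}U_{cS}.
$$

The law of this contraction is invariant under $\mathcal S\to u\mathcal Su'$ for unitary $u,u'$, with $u'=u^{T}$ if $\beta=1$. In particular $\mathbb E\ln|\det(1-\mathcal S)|=0$. Since $|\det(1-\mathcal S)|\le4$, the matrices $K=-i+2i(1-\mathcal S)^{-1}$ are tight.

By invariance we may write $\mathcal S=u\operatorname{diag}(r_1,r_2)u'$, with Haar factors independent of the singular values $r_1\le r_2\le1$. Define $\sigma=1-r_1$ and $Y=\mathcal C^{-1}(uu')$. Then $\|\mathcal S-uu'\|=\sigma$ and $\|(1-uu')^{-1}\|=\langle Y\rangle/2$. The resolvent identity gives the bound on $K-Y$.

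Finally, $\sigma\le-\ln|\det\mathcal S|$, and

$$
\det\mathcal S=\frac{\det\big[U\operatorname{diag}(1,-\Theta_c)+\operatorname{diag}(0,1)\big]}{\det(1-U_{cc}\Theta_c)} .
$$

Average over the overall phase of $U$ and apply Jensen's formula. The logarithm of the modulus of the denominator has mean zero. That of the numerator has mean at least $\ln|\det\Theta_c|$, by its leading coefficient. Since $-\int_{\mathbb R}\ln|\Theta_{aa}|\,de_a=2\pi\min(y,g_a)$, we obtain $\mathbb E\sigma\le2\pi y$. ∎

The $S$ block of $(L_n-iy)^{-1}$ is $(\operatorname{diag}(e_1,e_2)-A)^{-1}$, where $A=iy+g^{1/2}Kg^{1/2}$ and $g=\operatorname{diag}(g_1,g_2)$. Summing the $2\times2$ principal minors gives

$$
T(y)=\lim_{n\to\infty}\mathbb EJ,\qquad J=J(A)=J(K+iyg^{-1}). \tag{C4}
$$

Here the integration has been extended from $[-n/2,n/2]^2$ to $\mathbb R^2$, which we now justify. The integrand equals $D\,|\det(\operatorname{diag}(e)-A)|^{-2}$. After one integration it is a multiple, at most $\pi^2$, of a Cauchy density in the other variable. Its center and width are $O(\|A\|+\|A\|^2/y)$. At fixed $y$ this is $O(n^{1/2})$ in probability, so the added region contributes $o(1)$.

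Define $h=\sigma\langle Y\rangle^2$ and

$$
J_0=\frac{y}{\sqrt{y^2+g_1g_2|Y_{12}|^2}},\qquad\mathcal E=\min\Big(1,\frac{h+\sqrt{hy/g_1}+\sqrt{hy/g_2}}{|Y_{12}|}\Big).
$$

We claim that, for all small $\delta>0$,

$$
|J-J_0|\le C\delta J_0+C_\delta\,\mathcal E. \tag{C5}
$$

Apply Eq. (C1) to $K+iyg^{-1}$ and distinguish three cases.

1. If $h>\delta|Y_{12}|$, then $\mathcal E\ge\delta$, and the claim follows from $J,J_0\le1$.
2. If $h\le\delta\min(|Y_{12}|,y/g_1,y/g_2)$, then $D=(1+O(\delta))y^2/g_1g_2$. Both off-diagonal moduli are $|Y_{12}|+O(h)$, and the last term under the root is $O(\delta^2D|Y_{12}|^2)$. So $J=(1+O(\delta))J_0$.
3. Otherwise $h\le\delta|Y_{12}|$ and, say, $y/g_1<h/\delta$. Then $J\le2\sqrt D/|Y_{12}|$ with $D\le(h+y/g_1)(h+y/g_2)$. Since $y/\sqrt{g_1g_2}\le\sqrt{hy/\delta g_2}$, both $J$ and $J_0$ are at most $C\delta^{-1/2}\mathcal E$.

### 3. Proof of Theorem 3

Suppose that $\nu((0,\infty))=0$. Then $\mathcal Z$ is a Poisson process on the real axis with density $\nu\{0\}$. For the lists (B2), the matrix $L(\mathcal Z_n')$ is the direct sum of a diagonal matrix of these points and $nX/\pi\tau$. The spectrum of the second block tends to $\mathrm{Sine}_\beta$ with density $\tau=1-\nu\{0\}$.

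Conversely, a Berry–Robnik process satisfies

$$
\lim_{y\to\infty}2\pi y\operatorname{Var}\mathcal N(iy)=\varrho,\qquad\lim_{y\to0}T(y)=1-(1-\varrho)^2 .
$$

The first relation and Eq. (C3) give $\varrho\ge\nu([0,\infty))$.

For fixed $\eta>0$, the expectation of $J_0+\mathcal E$ over the event $\gamma_1,\gamma_2\ge\eta$ tends to zero as $y\to0$, uniformly for large $n$. This follows from $\mathbb E\sigma\le2\pi y$ and from $Y_{12}\ne0$ almost surely. On the complementary event we use $J\le1$. Letting $\eta\to0$, Eqs. (C4) and (C5) give

$$
\limsup_{y\to0}T(y)\le1-(1-\nu\{0\})^2 .
$$

Thus $\nu([0,\infty))\le\varrho\le\nu\{0\}$, and so $\nu((0,\infty))=0$. ∎

### 4. Proof of Theorem 4

We first check that

$$
\mathbb E\,\langle Y\rangle^{4\alpha}|Y_{12}|^{-2\alpha}<\infty. \tag{C6}
$$

Write the eigenvalues of $Y$ as $\tan\theta_1$ and $\tan\theta_2$. The angles have density proportional to $|\sin(\theta_1-\theta_2)|^\beta$. Moreover $|Y_{12}|=|\tan\theta_1-\tan\theta_2|\,|\psi_1\psi_2|$, where $\psi$ is an independent uniform unit vector. Hence

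$$
\frac{\langle Y\rangle^2}{|Y_{12}|}\le\frac{\max_j|\sec\theta_j|}{|\sin(\theta_1-\theta_2)|\,|\psi_1\psi_2|}.
$$

The power $2\alpha<1$ of this bound is integrable, which proves Eq. (C6).

Uniformly in $n$ we have $\mathbb P(g_1\le g)\le Cg^\alpha$, and so $\mathbb E\min(1,a/\sqrt{g_1})\le Ca^{2\alpha}$ for all $a>0$. By independence, Eq. (C6) and Jensen's inequality,

$$
\mathbb E\,\mathcal E\le C\,\mathbb E\sigma^{2\alpha}+Cy^\alpha\,\mathbb E\sigma^\alpha\le Cy^{2\alpha}.
$$

Put $v=\sqrt{\gamma_1\gamma_2}\,|Y_{12}|\in(0,\infty]$ and $T_0(y)=\mathbb E\,y/\sqrt{y^2+v^2}$. Equations (C4) and (C5) give

$$
|T(y)-T_0(y)|\le C\delta\,T_0(y)+C_\delta\,y^{2\alpha}. \tag{C7}
$$

The substitution $x^2=u^2+4v^2$ shows that $T_0(y)=\int\Pi_{2y}\,dR^0$, where $R^0$ is the even measure with

$$
R^0(0,s]=\mathbb E\sqrt{(s^2-4v^2)_+}=\int_0^s\mathbb P\big(2v\le\sqrt{s^2-u^2}\big)\,du.
$$

Conditioning on $\gamma_1$ and integrating by parts gives $\mathbb P(\gamma_1\gamma_2\le u)\sim\alpha c^2u^\alpha\ln(1/u)$ as $u\to0$. By dominated convergence,

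$$
\mathbb P(v\le s)\sim2\alpha c^2\,\mathbb E|Y_{12}|^{-2\alpha}\,s^{2\alpha}\ln(1/s).
$$

Thus $R^0(0,s]$ has the asymptotic form (6).

The functions $T(y)/y$ and $T_0(y)/y$ are Stieltjes transforms in the variable $x^2$. We use Karamata's theorem for this transform (Theorem 1.7.4 of Ref. [21], moved to the origin by inversion). For a positive measure $\mathsf m$ on $(0,\infty)$ with finite transform, $0<\theta<1$ and $\ell$ slowly varying at $0$, it states that

$$
\mathsf m(0,t]\sim t^\theta\ell(t)\iff\int\frac{\mathsf m(du)}{u+t}\sim\frac{\pi\theta}{\sin\pi\theta}\,t^{\theta-1}\ell(t)\qquad(t\to0).
$$

With $\theta=\alpha+\frac12$, it shows that $T_0(y)$ is asymptotic to a positive multiple of $y^{2\alpha}\ln(1/y)$. Equation (C7) then gives $T\sim T_0$. The converse implication gives $R_2(0,s]\sim R^0(0,s]$.

Finally, a pair of levels that are not neighbors encloses a third level. Equation (C2) with $k=3$ therefore gives $0\le R_2(0,s]-I(s)\le Cs^2$. This is negligible because $1+2\alpha<2$. ∎

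### 5. Proof of Theorem 5

We expand the traces in characters, as in Ref. [22]. Let $s_{(j|k)}$ be the Schur function of the hook with arm $j$ and leg $k$. The following identities for $n$ variables $A=(A_a)$ are standard [23]:

$$
\sum_aA_a^l=\sum_{j+k+1=l}(-1)^ks_{(j|k)}(A),\qquad s_{(j|k)}(1^n)=\frac{(n+j)!}{(j+k+1)\,j!\,k!\,(n-k-1)!},
$$

$$
1+(u+v)\sum_{j,k}s_{(j|k)}(A)\,u^jv^k=\prod_a\frac{1+vA_a}{1-uA_a}.
$$

Only $k<n$ occurs. For Haar unitary $U$, Schur orthogonality gives

$$
\mathbb E_U\,s_\lambda(U\Theta)\overline{s_{\lambda'}(U\Theta)}=\delta_{\lambda\lambda'}\,\frac{s_\lambda(\Theta\Theta^*)}{s_\lambda(1^n)}.
$$

With $A_a=|\Theta_{aa}|^2$, we obtain $\mathbb E_U|\mathcal L|^2=\sum_{j,k}c_{jk}\,s_{(j|k)}(A)$, where

$$
c_{jk}=\frac{j!\,k!\,(n-k-1)!}{(j+k+1)(n+j)!}=\int_0^1\!du\int_0^\infty\!dv\,\frac{u^jv^k}{u+v}\Big(\frac{1-u}{1+v}\Big)^n .
$$

To verify the integral, note that $u\partial_u+v\partial_v+2$ multiplies $u^jv^k/(u+v)$ by $j+k+1$. Integration by parts then turns $j+k+1$ times the integral into

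$$
n\iint u^jv^k(1-u)^{n-1}(1+v)^{-n-1}\,du\,dv,
$$

which is a product of two beta integrals.

All terms are nonnegative, so we may sum under the integral. Substituting $u=s/(1+s)$ and $v=t/(1-t)$ gives

$$
\mathbb E_U|\mathcal L|^2=\int_0^\infty\!ds\int_0^1\!\frac{dt}{(s+t)^2}\Big[\prod_a\frac{1-td_a}{1+sd_a}-\Big(\frac{1-t}{1+s}\Big)^n\Big],
$$

where

$$
d_a=1-A_a=\frac{4g_ay}{(e_a-x)^2+(y+g_a)^2}.
$$

This double integral has the form familiar from Efetov's sigma model [24].

The resonances are independent, so the mean of the product is

$$
\Big[1-\frac{s+t}n\,\mathbb E\int_{-n/2}^{n/2}\frac{4g_1y\,de}{(e-x)^2+(y+g_1)^2+4g_1ys}\Big]^n\longrightarrow e^{-(s+t)F(y,s)}.
$$

It lies in $[0,1]$ and differs from $1$ by at most $4\pi y(s+t)$. By dominated convergence there are constants $c_n$, independent of $z$, such that $\mathbb E|\mathcal L(z)|^2-c_n\to\Psi(y)$ locally boundedly.

The Laplacians therefore converge as distributions, and Eq. (C3) gives Eq. (7) in that sense. Since $\Psi$ and the other terms of Eq. (7) are continuous, $\Psi$ is twice continuously differentiable and the identity holds pointwise. ∎
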